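# Generalized ICA of Quantized Sources: Factorial Codes Require an Even Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized independent component analysis (ICA) relabels the symbols of a discrete source by words over a small alphabet, so that the components are nearly independent and can be compressed separately. Painsky, Rosset and Feder applied it to lattice-quantized Gaussian vectors and observed a small redundancy at low distortion.

We show that whether this redundancy can be driven to zero depends on the parity of the dimension $n$. For even $n$ we give an explicit binary code whose redundancy vanishes with the cell size, for every lattice. For odd $n$ no such code exists over any fixed alphabet, either for the Gaussian or for any other density with a nondegenerate mode. Among smooth bell-shaped densities, only the even-dimensional Gaussians and their rearrangements can have such a binary code. We further show that the least limiting binary redundancy of an odd-dimensional Gaussian lies between $e^{-O(n\ln^2 n)}$ and $e^{-\Omega(n)}$. The lower bound rests on the prime number theorem. By contrast, the order permutation of Painsky et al. loses $\Omega(\sqrt n)$.

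## 1. Introduction

ICA over a finite alphabet seeks a lossless representation of a discrete source whose components are close to independent. The price of coding the components separately is their total correlation, which we call the redundancy. A representation with no redundancy is a *factorial code* (Barlow et al., 1989).

Painsky (2016) develops this idea into a method of large alphabet compression. In Section 7.6.2 of that thesis, a Gaussian vector of dimension 3, 4 or 8 is quantized by a lattice, and the cell index is relabelled and coded bit by bit. The measured redundancy is small at low distortion, which the thesis attributes to an almost uniform distribution. However, the true cell probabilities do not become uniform, since their ratios tend to ratios of the density. We ask how small the redundancy of the best possible code becomes as the cells shrink.

In Sections 2 and 3 we review earlier work and formulate the problem.

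In Section 4 we construct a binary code for the Gaussian in any even dimension $n$. Its redundancy is at most $\sqrt n\,\delta+n\delta^2$ for cells of diameter $\delta$.

In Section 5 we prove that in odd dimension the redundancy stays bounded away from zero. This holds for every density with a nondegenerate mode, every fixed alphabet size and any number of components.

In Section 6 we show that the even-dimensional Gaussian is exceptional. A smooth bell-shaped density whose binary redundancy vanishes must have level sets of the same volumes as a Gaussian.

In Section 7 we show that the limiting binary redundancy of the Gaussian in odd dimension is $\exp(-n^{1+o(1)})$.

In Section 8 we compare these results with the order permutation. Its redundancy vanishes only for $n=2$, and grows at least as $\sqrt n$.

## 2. Overview of Related Work

Barlow et al. (1989) proposed minimizing the sum of marginal entropies over invertible codes. Painsky et al. (2016) gave algorithms for this problem, and Painsky et al. (2018) studied its linear version. Painsky et al. (2017) introduced the *order permutation*, which writes the probability rank of each symbol in binary. They proved that the optimal redundancy on $m$ symbols is $\Theta(\log m)$ in the worst case. They also proved that the order permutation loses at most $0.0162+O(1/m)$ bits on average over the simplex. Neither theorem settles the case of a given source, and their lattice results are experimental. Earlier, Kiely (1994) studied bit-wise coding of uniformly quantized scalar sources, with simulations for Gaussian and Laplacian inputs.

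A second line of work starts from the fact that an exponential variable has independent binary digits (Chatterji, 1964; Marsaglia, 1971). Si et al. (2015) use it to compress exponential and Laplacian sources. Our even-dimensional code combines this fact with the exponential law of the squared norm of a Gaussian pair (Box and Muller, 1958). The characterizations of Chatterji and Marsaglia concern one labelling, the binary expansion. Our lower bounds hold for all labellings, and we know of no earlier bound of this kind for quantized Gaussians.

We also borrow several classical techniques. Matching sorted probabilities to sorted linear costs is the basic step of Painsky et al. (2016). The weights in Section 7.1 extend the Bernoulli convolutions of Wintner (1935), with ratio $2^{-1/k}$, to half-integer $k$. Their small periodic error is of the type studied by de Bruijn (1948). Section 7.2 uses Möbius inversion in the manner of the Tauberian theorem of Hardy and Littlewood (1921) for Lambert series.

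## 3. Notation and Problem Formulation

Underlines denote vectors. Entropies are in nats, $h_b$ is the binary entropy function, and $\mu$ is the Möbius function. We write $\mathrm{Gamma}(\beta)$ for the law with density $x^{\beta-1}e^{-x}/\Gamma(\beta)$ on $(0,\infty)$.

Let $\underline X\in\mathbb R^n$ have a bounded density $f$ with essential supremum $f_*$, and put
$$S=\ln\frac{f_*}{f(\underline X)} .$$
The essential infimum of $S$ is $0$.

A *grid of mesh $\delta$* is a partition of $\mathbb R^n$ into Borel cells of a common volume $v>0$ and of diameter at most $\delta$. Every lattice quantizer defines a grid. Let $\underline p$ be the law of the cell containing $\underline X$, and let $\bar f$ equal $p_m/v$ on cell $m$. Approximating $f$ by continuous functions of compact support shows that $\|\bar f-f\|_1\to0$ as $\delta\to0$, uniformly over grids.

A *$q$-ary code* is an injection $g$ from the cells into $\{0,\dots,q-1\}^{\mathbb N}$. If $\underline Y$ is the resulting random word, the redundancy is
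$$C(\underline p,g)=\sum_jH(Y_j)-H(\underline p),$$
taken to be $\infty$ when the sum diverges. We study
$$\Delta_q^-(f)=\liminf_{\delta\to0}\ \inf_gC(\underline p,g),\qquad \Delta_q^+(f)=\limsup_{\delta\to0}\ \inf_gC(\underline p,g),$$
where the limits range over all grids.

The thesis clips the quantizer to a ball and uses bijections onto $d$-bit words. Our lower bounds use only $\|\bar f-f\|_1\to0$, so they also hold under clipping to balls whose radii tend to infinity. The Appendix converts our constructions into bijections onto $d$-bit words.

For the standard Gaussian density $\gamma_n$ we set
$$\alpha=\frac n2,\qquad V(t)=\frac{t^\alpha}{\Gamma(\alpha+1)},\qquad \kappa=\frac{(2\pi)^\alpha}{v}.$$
Then $S=|\underline X|^2/2\sim\mathrm{Gamma}(\alpha)$, and the ball $\{|\underline x|^2/2\le t\}$ has the volume of $\kappa V(t)$ cells. Invertible affine maps take grids to grids, so all nondegenerate Gaussians on $\mathbb R^n$ have the same $\Delta_q^\pm$.

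## 4. Factorial Codes in Even Dimension

Fix an infinite sequence of weights $w_j>0$ with $Z=\prod_j(1+e^{-w_j})<\infty$. The *energy* of a binary word with finitely many ones is $\sum_jw_jy_j$. Let $M(t)$ be the number of words of energy at most $t$.

The *weighted order code* lists the cells by their distance from the origin, lists the words by their energy, and matches the two lists.

**Lemma 1.** *Let $f=\gamma_n$. If $M(t)\ge\kappa V(t)$ for all $t>0$, then the weighted order code satisfies*
$$C(\underline p,g)\le\ln(Z/\kappa)+\sqrt n\,\delta+\delta^2/2 .$$

**Proof.** If $\underline x$ lies in the $m$th cell, the first $m$ cells lie in the ball of radius $|\underline x|+\delta$. Hence $m\le\kappa V(t)\le M(t)$ for $t=(|\underline x|+\delta)^2/2$, and the $m$th word has energy at most $t$.

Gibbs' inequality gives $H(Y_j)\le\ln(1+e^{-w_j})+w_j\mathbb EY_j$. Therefore
$$\sum_jH(Y_j)\le\ln Z+\tfrac12\mathbb E(|\underline X|+\delta)^2\le\ln Z+\alpha+\sqrt n\,\delta+\delta^2/2 .$$
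By Jensen's inequality, $H(\underline p)+\ln v$ is at least the differential entropy $\alpha\ln(2\pi e)$. Thus $H(\underline p)\ge\alpha+\ln\kappa$. ∎

**Theorem 1.** *Let $n$ be even and $f=\gamma_n$. Every grid of mesh $\delta$ has a binary code with*
$$C(\underline p,g)\le\sqrt n\,\delta+n\delta^2 .$$
*In particular, $\Delta_2^+(\gamma_n)=0$.*

**Proof.** Put $\eta=\kappa^{-1/\alpha}$ and use $\alpha$ copies of the weights $\eta,2\eta,4\eta,\dots$. A word then consists of the binary expansions of $\alpha$ nonnegative integers, and its energy is $\eta$ times their sum.

The unit cubes based at the nonnegative integer vectors of sum at most $t/\eta$ cover the corresponding simplex. Hence $M(t)\ge(t/\eta)^\alpha/\alpha!=\kappa V(t)$. Also $Z=(1-e^{-\eta})^{-\alpha}$, so
$$\ln(Z/\kappa)=\alpha\ln\frac{\eta}{1-e^{-\eta}}\le\frac{\alpha\eta}2 .$$
Since $v\le\delta^n$, we have $\eta\le\delta^2/(2\pi)$. Lemma 1 completes the proof. ∎

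## 5. A Lower Bound in Odd Dimension

### 5.1 From codes to sums of independent variables

Call $W$ a *$q$-level variable* if there are $w_1=0$ and $w_2,\dots,w_q\in[0,\infty]$ such that $W$ is obtained by choosing $w_l$ with probability proportional to $e^{-w_l}$. Thus $0$ is a possible value, and
$$\text{every possible value }w\text{ has probability at least }e^{-w}/q. \tag{1}$$
A *$q$-level sum* is an almost surely finite sum of countably many independent $q$-level variables. For $q=2$ it has the form
$$T=\sum_jw_jB_j,\qquad 0<w_j<\infty,\qquad P(B_j=1)=\frac1{1+e^{w_j}}, \tag{2}$$
with independent bits $B_j$.

**Lemma 2.** *If a $q$-ary code has redundancy $C<\infty$, there are a $q$-level sum $T$ and a constant $c$ such that, for all real $u$,*
$$\big|\mathbb Ee^{-iu(T-c)}-\mathbb Ee^{-iuS}\big|\le|1+iu|\,\big(\sqrt{2C}+\|\bar f-f\|_1\big).$$

**Proof.** Let $Q_j$ be the law of $Y_j$, and let $Q=\prod_jQ_j$. Since $-\ln\max Q_j\le H(Y_j)$, we have $Q_*=\prod_j\max Q_j>0$. By the Borel–Cantelli lemma, $Q$ is concentrated on the words that differ from a most likely word in finitely many places. Under $Q$,
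$$T=\ln\frac{Q_*}{Q(\underline y)}=\sum_j\ln\frac{\max Q_j}{Q_j(y_j)}$$
is a $q$-level sum.

We have $C=D(P_{\underline Y}\|Q)$, so Pinsker's inequality gives $\|P_{\underline Y}-Q\|_1\le\sqrt{2C}$. For $s=1+iu$,
$$\sum_{\underline y} Q(\underline y)^s=Q_*^{iu}\,\mathbb Ee^{-iuT},\qquad\sum_mp_m^s=v^{iu}\!\int\bar f^{\,s},\qquad\int f^s=f_*^{iu}\,\mathbb Ee^{-iuS}.$$
The map $x\mapsto x^s$ is $|s|$-Lipschitz on $[0,\infty)$. The claim follows with $c=\ln\big(Q_*/(vf_*)\big)$. ∎

**Lemma 3.** *Let $T=\sum_jW_j$ be a $q$-level sum and $\phi(u)=\mathbb Ee^{-iuT}$. For every $a>0$,*
$$\sum_j\mathbb E\min(a^2W_j^2,1)\le14q\sup_{0\le u\le a}\ln\frac1{|\phi(u)|}.$$

**Proof.** An independent copy $W_j'$ of $W_j$ equals $0$ with probability at least $1/q$. Hence
$$|\mathbb Ee^{-iuW_j}|^2=\mathbb E\cos\big(u(W_j-W_j')\big)\le1-\tfrac1q\,\mathbb E(1-\cos uW_j).$$
It follows that $\sum_j\mathbb E(1-\cos uW_j)\le2q\ln(1/|\phi(u)|)$. Average over $u\in[0,a]$ and use $1-\frac{\sin x}x\ge\frac17\min(x^2,1)$. ∎

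**Lemma 4.** *Let $T_r$ be $q$-level sums, and suppose that $T_r-c_r$ converges in law to a variable $S$ with essential infimum $0$. Then $S$ has the law of a $q$-level sum.*

**Proof.** Write $T_r=\sum_jW_{rj}$. Characteristic functions converge locally uniformly, so Lemma 3 gives
$$\lim_{a\to0}\ \limsup_{r\to\infty}\ \sum_j\mathbb E\min(a^2W_{rj}^2,1)=0. \tag{3}$$
In particular, $\sum_j\mathbb E\min(W_{rj}^2,1)\le B$ for some $B$ and all large $r$. Order each row by decreasing $\mathbb E\min(W_{rj}^2,1)$.

The levels range over a compact set and determine the law continuously. Along a subsequence, therefore, each $W_{rj}$ converges in law to a $q$-level variable $W_j$. Take the $W_j$ independent and put $a_j=\mathbb E\min(W_j,1)$. Since $\sum_j\mathbb E\min(W_j^2,1)\le B$, the series $\sum_j(W_j-a_j)$ converges almost surely by the three-series theorem. Choose $J_r\to\infty$ so slowly that $\sum_{j\le J_r}(W_{rj}-a_j)$ converges in law to this series.

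For $j>J_r$, (1) shows that every value $w$ of $W_{rj}$ satisfies $e^{-w}\min(w^2,1)\le qB/J_r$. Thus either $w\le\varepsilon_r$ or $w\ge1/\varepsilon_r$, for some $\varepsilon_r\to0$. By (3), the probability that any value of the second kind occurs tends to $0$.

Replace the values of the second kind by $0$. The resulting variables are bounded by $\varepsilon_r$ and have total variance at most $B$. By Lindeberg's theorem, their centered sum converges along a subsequence to a centered normal variable $G$, possibly zero. Hence, for some constant $c$,
$$S\overset{d}{=}\sum_j(W_j-a_j)+G+c,$$
with independent terms.

Since $S\ge0$, we have $G=0$. For large $J$, the event
$$W_1=\dots=W_J=0,\qquad\sum_{j>J}(W_j-a_j)\le1$$
has positive probability, so $\sum_{j\le J}a_j\le c+1$. Therefore $\sum_jW_j$ is finite almost surely, and $S$ has the law of a translate of it. Both variables have essential infimum $0$, so the translation is zero. ∎

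### 5.2 The parity obstruction

**Lemma 5.** *If a $q$-level sum has law $\mathrm{Gamma}(\beta)$, then $\beta$ is an integer.*

**Proof.** Let the sum be $\sum_jW_j$. Since it converges, $\sum_j\mathbb E\min(W_j,1)<\infty$. Together with (1), this has two consequences:

1. If $b_j$ is the largest value of $W_j$ in $[0,1]$, then $L=\sum_jb_j<\infty$.
2. For each $x$, only finitely many $W_j$ have a value in $(1,x]$.

Let $\mathcal D$ be the convolution algebra of purely atomic signed measures on $[0,\infty)$ with finitely many atoms in each bounded interval. An element with nonzero mass at $0$ has an inverse in $\mathcal D$, given by a geometric series. Note that the restriction of a convolution to $[0,x]$ depends only on the restrictions of its factors to $[0,x]$.

Let $\pi_j$ be the law of $W_j$, and let $\sigma_j$ be its restriction to $[0,1]$. By item 2, all but finitely many of the measures $\sigma_j*\pi_j^{-1}$ agree on $[0,x]$ with the unit mass at $0$. Their infinite convolution is therefore an element $\rho\in\mathcal D$, and $\rho(\{0\})=1$. We claim that
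$$\rho*\mathrm{Gamma}(\beta)=P\Big(\sum_jW_j\in\cdot\ ,\ \text{all }W_j\le1\Big). \tag{4}$$

To verify (4) on $[0,x]$, choose $J$ so that no $W_j$ with $j>J$ has a value in $(1,x]$. Convolution with $\rho$ replaces $\pi_j$ by $\sigma_j$ for $j\le J$. The remaining variables are automatically at most $1$ when their sum is at most $x$. This proves (4).

By item 1, the right side of (4) is supported on $[0,L]$. Taking densities, we obtain
$$\sum_{t<x}\rho(\{t\})\,e^{t}(x-t)^{\beta-1}=0\qquad\text{for almost every }x>L.$$
Choose an open interval beyond $L$ that contains no atom of $\rho$, and let $t_*$ be the last atom before it. The finite sum over $t\le t_*$ vanishes on this interval. By analyticity it vanishes on all of $(t_*,\infty)$.

Every term with $t<t_*$ is analytic at $x=t_*$. Hence $(x-t_*)^{\beta-1}$ extends analytically across $t_*$, and $\beta$ is an integer. ∎

We say that $f$ has a *nondegenerate mode* if it attains its maximum at finitely many points, is $C^2$ with nonsingular Hessian near each of them, and is bounded away from $f_*$ outside every neighborhood of these points. In that case Taylor's formula gives $P(S\le t)\sim ct^{n/2}$ as $t\downarrow0$, with $c>0$.

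**Theorem 2.** *Suppose that $P(S\le t)\sim ct^\beta$ as $t\downarrow0$, where $c>0$ and $\beta>0$ is not an integer. Then*
$$\Delta_q^-(f)>0\qquad\text{for every }q\ge2 .$$
*In particular, this holds for every density with a nondegenerate mode in odd dimension.*

**Proof.** Suppose that $\Delta_q^-(f)=0$. By Lemma 2 and Lévy's continuity theorem, $S$ is a limit in law of translated $q$-level sums. By Lemma 4 we may take $S=\sum_jW_j$ to be a $q$-level sum.

For $\lambda>1$, reweight the probability measure by $e^{-(\lambda-1)S}$ and normalize. The $W_j$ remain independent, and a level $w$ now has probability proportional to $e^{-\lambda w}$. Thus $\lambda S$ is a $q$-level sum under the new measure.

The hypothesis gives $\mathbb Ee^{-sS}\sim c\,\Gamma(\beta+1)s^{-\beta}$ as $s\to\infty$. The Laplace transform of $\lambda S$ under the new measure therefore satisfies
$$\frac{\mathbb Ee^{-(\lambda-1+\lambda z)S}}{\mathbb Ee^{-(\lambda-1)S}}\longrightarrow(1+z)^{-\beta}\qquad(\lambda\to\infty).$$
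By Lemma 4, $\mathrm{Gamma}(\beta)$ is the law of a $q$-level sum. This contradicts Lemma 5. ∎

## 6. Uniqueness of the Gaussian

Call $f=f_*e^{-U}$ *bell-shaped* if $U$ is $C^\infty$, tends to infinity at infinity, and has a single critical point, at which its Hessian is nonsingular.

**Theorem 3.** *If $f$ is bell-shaped and $\Delta_2^-(f)=0$, then $n$ is even and $S\sim\mathrm{Gamma}(n/2)$. That is, the sets $\{f\ge y\}$ have the same volumes as those of a Gaussian density. If $f$ is also radial, it is Gaussian.*

**Proof.** By Theorem 2, $n=2k$ for an integer $k$. By Lemmas 2 and 4, $S$ has the law of a sum (2). Its convergence gives $\sum_j\min(w_j,1)e^{-w_j}<\infty$.

The density of $S$ is $e^{-x}G(x)$, where $G(x)=f_*\frac d{dx}\mathrm{vol}\{U\le x\}$. This function is smooth for $x>0$, since those levels are compact and regular. Near $0$, the Morse lemma gives
$$\mathrm{vol}\{U\le x\}=x^k\int_{|\underline y|\le1}J(\sqrt x\,\underline y)\,d\underline y$$
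with $J$ smooth and positive. The integral is a smooth even function of $\sqrt x$, hence a smooth function of $x$. Thus $G\in C^\infty[0,\infty)$, and $G$ vanishes at $0$ to order exactly $k-1$.

Define
$$F(x)=\sum_jw_j\,\mathbf 1\{\lfloor x/w_j\rfloor\text{ is odd}\}.$$
The series converges uniformly on bounded intervals, so $F$ is locally bounded and right-continuous. Let hats denote Laplace transforms. For $s>1$,
$$\hat G(s)=\prod_j\frac{1+e^{-sw_j}}{1+e^{-w_j}},\qquad-\frac{\hat G'(s)}{\hat G(s)}=\sum_j\frac{w_j}{e^{sw_j}+1}=s\hat F(s). \tag{5}$$
Consequently $(G*F)(x)=\int_0^xyG(y)\,dy$. Differentiating $k$ times gives, almost everywhere,
$$G^{(k-1)}(0)\,F(x)+(G^{(k)}*F)(x)=\big(xG(x)\big)^{(k-1)}.$$
So $F$ agrees almost everywhere with a continuous function. Being right-continuous, it is continuous.

Let $\nu(w)$ be the number of weights equal to $w$, and put $b(w)=w\big(\nu(w)-\nu(w/2)\big)$. The jump of $F$ at $x>0$ is
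$$0=\sum_{l\ge1}(-1)^{l-1}\frac xl\,\nu(x/l)=\sum_{l\ge1}b(x/l),$$
and both series converge absolutely. We now apply a standard sieve. If $P$ is the product of the primes up to $y$, then
$$0=\sum_{d\mid P}\mu(d)\sum_{l\ge1}b\Big(\frac x{dl}\Big)=\sum_{\gcd(l,P)=1}b(x/l)\longrightarrow b(x)\qquad(y\to\infty).$$
Hence $\nu(x)=\nu(x/2)$ for all $x>0$.

The weights therefore form a finite number $k'$ of chains $\{2^jw:j\in\mathbb Z\}$. By the binary expansion of $x/w$, each chain contributes exactly $x$ to $F(x)$. Now (5) and $\hat G(1)=1$ give $\hat G(s)=s^{-k'}$. The order of $G$ at $0$ forces $k'=k$. ∎

## 7. The Size of the Odd-dimensional Redundancy

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large odd $n$,*
$$e^{-c_1n\ln^2n}\le\Delta_2^-(\gamma_n)\le\Delta_2^+(\gamma_n)\le e^{-c_2n}.$$

Throughout this section $\alpha=n/2$ is large and implied constants are absolute.

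### 7.1 Proof of the upper bound

We use the weighted order code with
$$w_j=\eta\lambda^j\quad(j\ge0),\qquad\lambda=2^{1/\alpha},\qquad0<\eta\le e^{-4\alpha}.$$
Let $T$ be the sum (2) and $Z(s)=\prod_j(1+e^{-sw_j})$. Then $\phi(u)=\mathbb Ee^{-iuT}=Z(1+iu)/Z(1)$.

**Low frequencies.** Let $s=1+iu$ with $|u|\le1$. Put $h=(\ln2)/\alpha$ and $F(t)=z/(e^z+1)$, where $z=s\eta e^t$. Then
$$-sZ'(s)/Z(s)=\sum_{j\ge0}F(jh).$$
In the strip $|\operatorname{Im}t|\le\pi/8$ we have $|\arg z|\le3\pi/8$. There $F$ is analytic and $F=O(|z|e^{-|z|/3})$. Shifting contours shows that $\int_{\mathbb R}F=\ln2$, and that the Fourier transform of $F$ at $\xi$ is $O(e^{-\pi|\xi|/8})$.

Poisson summation now gives $\sum_{j\in\mathbb Z}F(jh)=\alpha+O(e^{-3\alpha})$. The terms with $j<0$ contribute $O(\alpha\eta)=O(e^{-3\alpha})$. Integrating in $u$, we obtain
$$\phi(u)=(1+iu)^{-\alpha}\big(1+O(|u|e^{-3\alpha})\big),\qquad|u|\le1 .$$

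**High frequencies.** For $1\le|u|\le e^\alpha$, at least $\lfloor\alpha\rfloor$ weights satisfy $\pi/2\le|u|w_j\le\pi$. For each of them $w_j\le\pi$, and
$$|\mathbb Ee^{-iuw_jB_j}|^2=1-\frac{1-\cos uw_j}{2\cosh^2(w_j/2)}\le1-\frac1{2\cosh^2(\pi/2)}.$$
So $|\phi(u)|$ is exponentially small in $\alpha$ on this range, as is $|1+iu|^{-\alpha}$.

**Counting words.** Esseen's inequality (Feller, 1971, Section XVI.3) states that if $S$ has density at most $1$, then for every $u_0>0$,
$$\sup_t|P(T\le t)-P(S\le t)|\le\frac1\pi\int_{-u_0}^{u_0}\frac{|\phi(u)-\mathbb Ee^{-iuS}|}{|u|}\,du+\frac{24}{\pi u_0}.$$
With $u_0=e^\alpha$, the right side is at most $e^{-c\alpha}$ for an absolute $c\in(0,1)$.

We have $M(t)/Z=\mathbb E[e^T;T\le t]$ and $V(t)=\mathbb E[e^S;S\le t]$. Integration by parts therefore gives
$$|M(t)/Z-V(t)|\le2e^{t-c\alpha}.$$
For $t\in[\alpha,\lambda\alpha]\subset[\alpha,\alpha+1]$, Stirling's formula gives $e^t=O(\sqrt\alpha\,V(t))$. Put $b=\eta/(\lambda-1)=O(\alpha\eta)$ and $\varepsilon=e^{-c\alpha/2}$. Since $V(t-b)\ge(1-b)V(t)$ on this interval,
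$$M(t-b)\ge(1-\varepsilon)ZV(t)\qquad(\alpha\le t\le\lambda\alpha). \tag{6}$$

Deleting the lowest bit of a word, or inserting a new lowest bit, shows that
$$M(\lambda t)\le2M(t),\qquad M(\lambda t-b)\ge2M(t-b).$$
Also $V(\lambda t)=2V(t)$. The second inequality extends (6) to all larger $t$. The first extends its consequence $M(t)\ge(1-\varepsilon)ZV(t)$ to all smaller $t$. Hence this consequence holds for all $t>0$.

Finally, $Z$ is continuous in $\eta$ and tends to infinity as $\eta\to0$. For every sufficiently fine grid we can therefore choose $\eta\le e^{-4\alpha}$ with $(1-\varepsilon)Z=\kappa$. Lemma 1 gives $\Delta_2^+(\gamma_n)\le-\ln(1-\varepsilon)$. ∎

### 7.2 Proof of the lower bound

We show that a very good code must have $\alpha+o(1)$ weights in some interval $(x_0/2,x_0]$. This is impossible when $\alpha$ is half an odd integer.

We use the following form of the prime number theorem (Montgomery and Vaughan, 2007, Section 6.2). For an absolute $c_0>0$ and all $y\ge1$,
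$$\mathfrak m(y):=\sum_{l\le y}\frac{\mu(l)}l=O\big(e^{-c_0\sqrt{\ln y}}\big).$$
Put $R=\exp(K\ln^2\alpha)$ and $a=R^{-1/4}$. We fix the absolute constant $K$ so large that
$$\sup_{y\ge1/(2a)}|\mathfrak m(y)|=O(\alpha^{-3}). \tag{7}$$

It suffices to prove $\Delta_2^-(\gamma_n)\ge\frac12(2R)^{-2\alpha-6}$. Suppose otherwise. Lemma 2 then provides a sum $T$ of the form (2) and a constant $c$ such that $\phi(u)=\mathbb Ee^{-iuT}$ satisfies
$$\big|e^{iuc}\phi(u)(1+iu)^\alpha-1\big|\le(2R)^{-2}\qquad(|u|\le R). \tag{8}$$
By Lemma 3,
$$\sum_j\frac{\min(R^2w_j^2,1)}{1+e^{w_j}}\le A:=28(\alpha+1)\ln(2R)=O(\alpha\ln^2\alpha). \tag{9}$$

**Step 1: an approximate summation formula.** For a function $\Psi$ on $(0,\infty)$ that vanishes on $[2,\infty)$, define
$$\mathcal B\Psi(w)=\sum_{l\ge1}\frac{\Psi(lw)}l,\qquad\mathcal K\Psi(w)=\mathcal B\Psi(w)-\mathcal B\Psi(2w)=\sum_{l\ge1}\frac{(-1)^{l-1}}l\Psi(lw).$$
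Suppose that $\Psi$ is smooth, is supported in $[a,2]$, and satisfies $\|\Psi^{(k)}\|_\infty=O(R^{k/3})$ for $0\le k\le9$. We claim that
$$\sum_j\mathcal K\Psi(w_j)=\alpha\int_0^\infty\Psi(x)\frac{dx}x+O(A/R). \tag{10}$$

Let
$$\ell_j(u)=\ln\frac{1+e^{-(1+iu)w_j}}{1+e^{-w_j}}=\sum_{l\ge1}\frac{(-1)^{l-1}}le^{-lw_j}\big(e^{-iulw_j}-1\big),$$
and
$$r(u)=\sum_j\ell_j(u)+iuc+\alpha\ln(1+iu).$$
The construction in Lemma 2 has $Q_*>0$, so $\sum_je^{-w_j}<\infty$. The double series thus converges absolutely and uniformly. Since $r$ is continuous and $r(0)=0$, (8) gives $|r(u)|\le R^{-2}$ for $|u|\le R$.

We also need a crude bound for larger $u$. If $w_j>1$, then $\ell_j=O(e^{-w_j})$. If $w_j\le1$, then $|1+e^{-(1+iu)w_j}|$ is at least $1$ when $|u|w_j\le\pi/2$, and at least $w_j/2\ge\pi/(4|u|)$ otherwise. Hence $|\ell_j''(u)|\le2w_j^2(1+u^2)$ for these weights. By (9) and Taylor's formula,
$$r(u)=ibu+O\big(A(1+u^4)\big)$$
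for some real $b$. Setting $u=1$ shows that $b=O(A)$. So $r(u)=O(Au^4)$ for $|u|\ge1$.

Write $e^x\Psi(x)=\int\psi(u)e^{-iux}du$. As $\Psi$ vanishes near $0$, we have $\int\psi=\int u\psi=0$. The identity
$$\ln(1+iu)=\int_0^\infty(1-e^{-iux})\,e^{-x}\frac{dx}x$$
and Fubini's theorem then give
$$\sum_j\mathcal K\Psi(w_j)-\alpha\int_0^\infty\Psi(x)\frac{dx}x=\int\psi(u)r(u)\,du.$$
The derivative bounds imply $\psi(u)=O(\min(1,R^3|u|^{-9}))$. The range $|u|\le R$ contributes $O(1/R)$ and the rest contributes $O(A/R)$. This proves (10).

**Step 2: a smooth count of the weights.** By (9), at most $9A$ weights lie in $[1/2,2]$. For each weight, at most one of $w_j$ and $2w_j$ lies in $(1,2)$. With $N=\lfloor9A\rfloor+1$, some interval $(x_0,x_0+1/N)\subset(1,2)$ therefore contains none of these points.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\theta(x)=\chi(N(x-x_0))$. Then
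$$\sum_j\big(\theta(w_j)-\theta(2w_j)\big)\ \text{ is an integer.} \tag{11}$$

**Step 3: the test function.** Define
$$\Psi_0(x)=\sum_{l\ge1}\frac{\mu(l)}l\theta(lx).$$
Möbius inversion gives $\mathcal B\Psi_0=\theta$, so $\mathcal K\Psi_0(w)=\theta(w)-\theta(2w)$. With $\mathsf D=x\,\frac d{dx}$,
$$\mathsf D^k\Psi_0(x)=-\int_1^\infty\mathfrak m(y)\,(\mathsf D^{k+1}\theta)(xy)\,\frac{dy}y .$$
The integrand is supported in $y\ge1/x$, on a set of $dy/y$-measure at most $1/N$. Hence, for $0\le k\le9$,
$$\mathsf D^k\Psi_0(x)=O\Big(N^k\sup_{y\ge1/x}|\mathfrak m(y)|\Big). \tag{12}$$

Put $\Psi_1(x)=\Psi_0(x)\chi(x/a-1)$ and $\Psi=\Psi_0-\Psi_1$. Then $\Psi$ is smooth and supported in $[a,2]$. Since $N\le R^{1/12}$ for large $\alpha$, (12) gives
$$\Psi^{(k)}(x)=O\big((N/x)^k\big)=O(R^{k/3})$$
on its support. So (10) applies to $\Psi$.

We claim that, with $\varepsilon=O(\alpha^{-2}\ln^2\alpha)$,
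$$\big|\mathcal K\Psi(w)-\theta(w)+\theta(2w)\big|\le\varepsilon\min(R^2w^2,1)\,\mathbf 1\{w\le2\}. \tag{13}$$
For $w>2$ all terms vanish.

For $1/R\le w\le2$, the left side equals $|\mathcal K\Psi_1(w)|$. Pair consecutive terms of the alternating sum. As $\Psi_1$ vanishes beyond $2a$, (7) and (12) give
$$|\mathcal K\Psi_1(w)|\le\int_1^\infty\Big|\frac d{dt}\frac{\Psi_1(tw)}t\Big|\,dt\le\|\Psi_1\|_\infty+\|\mathsf D\Psi_1\|_\infty=O(N\alpha^{-3}).$$

For $w<1/R$ we have $\theta(w)=\theta(2w)=1$. Let $F(x)=\Psi(x)/x$, extended by zero to $\mathbb R$. Then
$$\mathcal K\Psi(w)=\frac w4\sum_{l\in\mathbb Z}(-1)^{l-1}\big(F(lw)-2F((l+1)w)+F((l+2)w)\big).$$
Its absolute value is at most $w^2\int|F''|=O(w^2N^2/a^2)=O(R^{2/3}w^2)$. This proves (13).

**Step 4: the contradiction.** First sum (13) over $w=2^j\eta$, $j\ge0$, where $0<\eta<1$. Both sums telescope, giving $\mathcal B\Psi(\eta)=1+O(\varepsilon\ln R)$. The left side is a Riemann sum, so letting $\eta\to0$ yields
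$$\int_0^\infty\Psi(x)\frac{dx}x=1+O(\varepsilon\ln R).$$
Next sum (13) over the weights $w_j$, and use (9) and (10). We obtain
$$\sum_j\big(\theta(w_j)-\theta(2w_j)\big)=\alpha+O\big(\varepsilon A+\varepsilon\alpha\ln R+A/R\big)=\alpha+O\Big(\frac{\ln^4\alpha}\alpha\Big).$$
For large odd $n$ this contradicts (11). ∎

## 8. Comparison with the Order Permutation

Rank the cells $0,1,2,\dots$ by decreasing probability, and let $I$ be the rank of the cell containing $\underline X$. Up to complementing all bits, the order permutation $g_{ord}$ outputs the binary digits $Y_0,Y_1,\dots$ of $I$. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** *For $f=\gamma_n$, the quantity $\liminf_{\delta\to0}C(\underline p,g_{ord})$ is zero if and only if $n=2$. As $n\to\infty$ it is at least $(K_0-o(1))\sqrt n$, where*
$$K_0=\frac1{\sqrt2\,\ln2}\int_{-\infty}^\infty\Big[h_b\big(\Phi(z)/2\big)-\Phi(z)\ln2\Big]dz>0 .$$

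**Proof.** For $n=2$, the words of Theorem 1 are listed in numerical order. Listing the cells by probability can only lower the mean energy, so the bound of that theorem holds for $g_{ord}$.

In general, $P(I<m)$ is the largest mass that $\bar f$ gives to a set of volume $mv$. For $f$ itself the best set is a ball. Hence
$$\big|P(I<m)-P(\kappa V(S)\le m)\big|\le\|\bar f-f\|_1. \tag{14}$$

Suppose that the redundancy tends to zero along a sequence of grids with $\delta\to0$. By (14), along a subsequence $2^{-\lfloor\log_2\kappa\rfloor}I$ converges in law to $\xi V(S)$ for some $\xi\in[1,2]$. This limit has a density proportional to $\exp(-cx^{1/\alpha})$. Every finite set of digits converges in law, so the binary digits of the limit are independent. Flipping the units digit shows that the ratio of the densities at $x+1$ and $x$ is constant on $(0,1)$. This forces $\alpha=1$.

For the growth bound, put $x_l=P(I\ge2^l)$. Consecutive blocks of $2^l$ ranks have nonincreasing probabilities, so
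$$x_l/2\le P(Y_l=1)\le1/2 .$$
Let $\mathcal W$ be a finite interval of digit positions, and let $L$ count the $l\in\mathcal W$ with $I\ge2^l$. Only the lowest $L$ digits in $\mathcal W$ can be nonzero. The joint entropy of the digits in $\mathcal W$ is therefore at most $\ln(|\mathcal W|+1)+\mathbb EL\cdot\ln2$. Discarding components cannot increase total correlation, so
$$C(\underline p,g_{ord})\ge\sum_{l\in\mathcal W}\big[h_b(x_l/2)-x_l\ln2\big]-\ln(|\mathcal W|+1). \tag{15}$$

Put $l_*=\log_2(\kappa V(\alpha))$ and $\sigma=\sqrt\alpha/\ln2$. Then
$$\log_2(\kappa V(S))=l_*+\sigma\sqrt\alpha\,\ln(S/\alpha),$$
and $\sqrt\alpha\ln(S/\alpha)$ is asymptotically standard normal. Let $\delta\to0$ and then $n\to\infty$. By (14), $x_l=\Phi((l_*-l)/\sigma)+o(1)$ uniformly in $l$.

Take $\mathcal W=\{l:|l-l_*|\le B\sigma\}$ for a fixed $B$. After division by $\sigma$, the right side of (15) tends to the integral in the statement, restricted to $[-B,B]$. Now let $B\to\infty$. The integrand is positive by strict concavity of $h_b$. ∎

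## 9. Discussion

For even-dimensional Gaussians, the loss from coding a lattice index bit by bit can be removed entirely at high resolution. The order permutation has only to be replaced by a weighted order. In odd dimension the loss can be made exponentially small in $n$, but no code removes it. In particular, two independent scalar Gaussians have an asymptotically factorial code jointly, although neither has one alone.

Several questions remain open. The exponents in Theorem 4 differ by a factor of $\ln^2n$. A bound $\mathfrak m(y)=O(y^{-c})$, which follows from the Riemann hypothesis, would permit $R=\alpha^K$ and reduce this factor to $\ln n$. Theorem 2 gives no numerical value, and we proved Theorems 3 and 4 only for binary components. Finally, our cells have equal volumes, so the bounds do not cover the entropy-constrained scheme of the thesis, which optimizes the cells together with the code.

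## Appendix: Finitely Many Components

**Proposition.** *Let $f=\gamma_n$, fix a grid, and let $g$ be a weighted order code of finite redundancy. Let $\underline p^{(d)}$ be the output law of a quantizer that keeps the $2^d$ cells nearest the origin and assigns the rest of the space to them in any way. There are bijections $g_d$ from these cells onto $\{0,1\}^d$ with*
$$\limsup_{d\to\infty}C(\underline p^{(d)},g_d)\le C(\underline p,g).$$

**Proof.** Number the cells by distance, and let $I$ be the index of the cell containing $\underline X$. The proof of Lemma 1 gives $I\le\kappa V((|\underline X|+\delta)^2/2)$. Thus $\mathbb EI<\infty$ and $P(I\ge m)=O(1/m)$.

Fix $m_0$, and choose $d_0$ so that $g(1),\dots,g(m_0)$ vanish after the first $d_0$ positions. For large $d$, give each cell $m\le m_0$ its original word. Give each cell with $m_0<m<2^{d-d_0}$ a word of $d_0$ zeros followed by the binary digits of $m$. Extend this injection arbitrarily to a bijection.

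The appended digit of value $2^l$ equals $1$ only if $I\ge\max(m_0,2^l)$. As $d\to\infty$, the sum of marginal entropies therefore has upper limit at most
$$\sum_jh_b\big(P(Y_j=1,\ I\le m_0)\big)+O\big(m_0^{-1}\ln^2m_0\big).$$
Since $P(Y_j=1)\le1/2$ for all but finitely many $j$, dominated convergence shows that this tends to $\sum_jH(Y_j)$ as $m_0\to\infty$. Fatou's lemma gives $\liminf_dH(\underline p^{(d)})\ge H(\underline p)$. Letting $m_0$ grow slowly with $d$ completes the proof. ∎
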